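# EVENTUAL DOMINANCE IN DISCRETE DYNAMIC PROGRAMMING HAS NO BOREL OPTIMALITY CONDITION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Denardo and Miller characterized the policies of a finite Markov decision model that are optimal under Veinott's Cesàro criterion. They set aside the more direct requirement that a policy earn at least as much as each rival over all sufficiently long horizons. We show that this requirement has no comparable characterization. For one fixed transition law on nine states, with returns quadratic in a real parameter, the set of parameter values at which some policy meets the requirement is complete coanalytic, and so is not a Borel set. For a larger fixed law and rational parameter values, the question is $\Pi^1_1$-complete. No finite model can be worse in either respect.

**1. Introduction.** This paper concerns the limits of a theorem of Denardo and Miller [6], whose notation we largely keep. A model has finitely many states and finitely many decisions in each. Decision $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p(j:i,a)$. We call $p$ the *transition law* and $(p,r)$ the *data*. Let $Z$ be the set of rules that assign a decision to each state. A rule $\delta$ has return vector $r(\delta)$ and transition matrix $P(\delta)$. A *policy* is a sequence $\Delta=(\delta^1,\delta^2,\dots)$ in $Z^\infty$, and $\delta^\infty=(\delta,\delta,\dots)$ is *stationary*. With $P_\Delta^n=P(\delta^1)\cdots P(\delta^n)$, the vector of expected returns over $n$ epochs is $V(n,\Delta)=\sum_{t=1}^nP_\Delta^{t-1}r(\delta^t)$.

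Three componentwise comparisons of a policy $\Pi$ with a rival $\Delta$ appear in [6]:

$$V(n,\Pi)\ge V(n,\Delta)\quad\text{for all sufficiently large } n,\tag{1}$$

$$\liminf_{n\to\infty}\,[V(n,\Pi)-V(n,\Delta)]\ge0,\tag{2}$$

$$\liminf_{n\to\infty}\,n^{-1}\sum_{l=1}^n[V(l,\Pi)-V(l,\Delta)]\ge0.\tag{3}$$

Call $\Pi$ *eventually dominant*, *catching-up optimal* or *Veinott-optimal* according as (1), (2) or (3) holds for every $\Delta$. In (1) the meaning of "sufficiently large" may depend on $\Delta$. We avoid the word "overtaking," which has been used for both (1) and (2).

Let $g^*$ and $w^*$ be the optimal gain and bias vectors. Denardo and Miller proved that $\Pi$ is Veinott-optimal if and only if

$$V(n,\Pi)+P_\Pi^nw^*=ng^*+w^*\ \text{ for all } n,\qquad n^{-1}\sum_{l=1}^nP_\Pi^lw^*\to0.$$

In particular, a stationary policy is Veinott-optimal exactly when its gain is $g^*$ and its bias is $w^*$, which settled a conjecture of Veinott [15].

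They also showed by example that under (1) or (2) there may be no optimal policy. Further examples are due to Brown [5] and to Nowak and Vega-Amaya [12]. The existence half of their theorem therefore does not extend to (1). One may still hope to extend the other half, by finding a necessary and sufficient condition for a given policy to be eventually dominant, or for such a policy to exist. For criteria of this kind, Denardo and Rothblum [7] gave sufficient conditions and Leizarowitz [9] gave sufficient as well as necessary ones. Ashkenazi-Golan, Flesch, Predtetchinski and Solan [2] studied comparisons like (1) for reachability probabilities.

We show that for (1) the hope fails. Recall that a subset of a Polish space is *analytic* if it is a continuous image of a Borel set, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not analytic, and hence not Borel [8]. A set of integers is $\Pi^1_1$ if it is defined by an arithmetical formula preceded by one universal quantifier over $\mathbb N^{\mathbb N}$. It is $\Pi^1_1$-*complete* if, in addition, every $\Pi^1_1$ set is its preimage under a computable map [13]. The main result is

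**THEOREM 1.** *There exist a rational transition law with nine states and at most eight decisions per state, a rule $\lambda$, and rational return functions $r_0,r_1,r_2$ such that, for the returns $r_0+xr_1+x^2r_2$, both of the sets*

$$\{x\in[0,1]:\text{ some policy is eventually dominant}\},$$
$$\{x\in[0,1]:\ \lambda^\infty\text{ is eventually dominant}\}\tag{4}$$

*are complete coanalytic.*

A condition made of countably many equations, inequalities and limits in Borel functions of the data defines a Borel set. If it also asks for the existence of auxiliary vectors or sequences, such as solutions of optimality equations, it defines an analytic set. By Theorem 1, no condition of either kind is necessary and sufficient for eventual dominance, even of one fixed stationary policy.

Since $V(n,\Delta)$ is linear in the returns, the pairs $(x,y)$ for which $\lambda^\infty$ is eventually dominant under $r_0+xr_1+yr_2$ form a convex set. Theorem 1 shows that this convex subset of the plane is not Borel.

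The difficulty does not come from allowing arbitrary real data.

**THEOREM 2.** *There exist a finite rational transition law, a rule $\lambda$, and rational return functions $r_0,r_1,r_2$ such that, for the returns $r_0+xr_1+x^2r_2$, the rational members of each set in* (4) *form a $\Pi^1_1$-complete set.*

This says much more than undecidability. The question remains undecidable with an oracle for the halting problem, or even for all of first-order arithmetic. The last theorem shows that these lower bounds are the highest possible, and that (2) behaves differently from (1).

**THEOREM 3.** *Fix finite sets of states and decisions, and a rule $\lambda$.*

(a) *The set of data for which some policy is eventually dominant is coanalytic, as is the set for which $\lambda^\infty$ is eventually dominant. The corresponding sets of rational data are $\Pi^1_1$.*

(b) *The set of data for which $\lambda^\infty$ is catching-up optimal is Borel.*

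Non-Borel objects have been known in dynamic programming with uncountable state spaces since Blackwell [4]. We know of no earlier instance for optimality in a finite, fully observed model. For finite models, Akshay, Antonopoulos, Ouaknine and Worrell [1] encoded sign questions about linear recurrences in Markov chains. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [3] proved the finite-horizon problem EXPTIME-complete by making value iteration simulate a computation.

Several devices below are borrowed. As in [3], signed quantities are carried on top of a common offset. Our offset is a square, suggested by the expansion of $x^2$ in iterated tent maps used by Yarotsky [16]. Monniaux [11] uses parabolas in a related way. Storing stacks in the digits of real numbers follows Siegelmann and Sontag [14]. Mazurkiewicz and Żeberski [10] proved that the sets of positive integers containing all positive differences of some infinite set form a complete analytic family. Lemma 4 contains a variant of their reduction, for special sets that a finite model can produce.

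The three theorems are proved in the next three sections. The proof of Theorem 3 does not depend on the other two.

**2. The proof of Theorem 1.** We build a model in which a rival can beat $\lambda^\infty$ at any one horizon $n$, but only by using, with high probability, a decision from a prescribed set $G_{n-t}$ at each epoch $t\ge2$. To win at infinitely many horizons it must obey infinitely many such prescriptions at once. We then choose the sets $G_m$ so that this is possible exactly when a given tree has an infinite branch.

All our models have the following form. There are some *working states* and two further states $\alpha$ and $\omega$. In a working state one may *stop*, or take a decision from a finite set $\mathcal A$. Decisions in $\mathcal A$ lead to working states only. In $\alpha$ and $\omega$ one must stop. State $\omega$ is absorbing, and stopping in any other state leads to $\alpha$ with probability $1/K$ and to $\omega$ otherwise. The rule $\lambda$ stops everywhere.

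Let $G_0,G_1,\dots$ be nonempty subsets of $\mathcal A$. Such a model *realizes* $(G_m)$ if there are a number $\kappa\le K/4$ and vectors $c_0,c_1,\dots$ with three properties.

(i) $c_m(\alpha)=\kappa$, $c_m(\omega)=0$, and $|c_m(i)|\le\kappa-1$ for working $i$.

(ii) $r(i,a)=c_0(i)-\sum_jp(j:i,a)c_0(j)$ for all $i$ and $a$.

(iii) Put $\rho_m(i,a)=K\sum_jp(j:i,a)c_m(j)-c_{m+1}(i)$. For working $i$, one has $\rho_m(i,a)=0$ if $a\in G_m$ and $\rho_m(i,a)\ge1$ if $a\in\mathcal A\setminus G_m$.

By (i), $\rho_m(i,\text{stop})$ is at least $1$ in working states and is $0$ in $\alpha$ and $\omega$. Define

$$S=\{m\ge1:G_m\cap G_0\ne\emptyset\}.$$

**LEMMA 1.** *Suppose a model realizes $(G_m)$, and let $i$ be a working state.*

(a) *If $n\ge 1$ and $\Delta$ uses a decision from $G_{n-t}$ in every working state at each epoch $t\le n$, then $V(n,\Delta)_i>V(n,\lambda^\infty)_i$.*

(b) *Suppose $\Delta$ does not stop in state $i$ at epoch $1$. If $2\le n_1<n_2$ and $V(n,\Delta)_i\ge V(n,\lambda^\infty)_i$ for $n=n_1$ and $n=n_2$, then $n_2-n_1\in S$.*

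PROOF. Let $i_t$ and $a_t$ be the state and decision at epoch $t$ under $\Delta$, with $i_1=i$. By (ii), $V(n,\Delta)_i=c_0(i)-\mathbb Ec_0(i_{n+1})$. In particular, $V(n,\lambda^\infty)_i=c_0(i)-\kappa K^{-n}$. By the definition of $\rho_m$,

$$K^{t-1}\mathbb E\rho_{n-t}(i_t,a_t)=K^t\,\mathbb Ec_{n-t}(i_{t+1})-K^{t-1}\mathbb Ec_{n-t+1}(i_t).$$

Summing over $t$ gives

$$K^n[V(n,\Delta)_i-V(n,\lambda^\infty)_i]=\kappa-c_n(i)-\sum_{t=1}^nK^{t-1}\mathbb E\rho_{n-t}(i_t,a_t).\tag{5}$$

Every term of the sum is nonnegative, and $1\le\kappa-c_n(i)<2\kappa$. In (a) the sum vanishes, which proves (a).

For (b), let $n$ be $n_1$ or $n_2$. Call an epoch $t$ with $2\le t\le n$ an *$n$-fault* if $i_t$ is working and $a_t\notin G_{n-t}$. By (5), the probability that some $n$-fault occurs is less than $2\kappa/K\le\frac12$. Hence some history of positive probability has neither an $n_1$-fault nor an $n_2$-fault. On that history $i_2$ is working, and by induction so are $i_3,\dots,i_{n_1}$. The decision at epoch $n_1$ then lies in both $G_0$ and $G_{n_2-n_1}$. □

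The next lemma produces realizations. The norm of a vector is the largest absolute value of its entries.

**LEMMA 2.** *Let $d,R,B$ be positive integers, put $M=8+4d(R+1)$, and suppose $B\ge(2d+1)(M+d)R$. For each $a\in\mathcal A$, let $T_a$ be a rational $d\times d$ matrix and $b_a$ a rational row $d$-vector, with entries at most $RB$ in absolute value. Then there is a rational transition law of the above form, with $d+1$ working states, that has the following property.*

*Suppose nonempty sets $G_m\subseteq\mathcal A$, numbers $x_m\in[0,R/B]$ and column vectors $z_m\in[0,1]^d$ satisfy $\|T_az_m\|\le R$ for all $a$ and $m$, together with*

$$T_az_m=z_{m+1}\ \text{ and }\ B^2x_m^2+b_az_m=x_{m+1}^2\qquad\text{if } a\in G_m,\tag{6}$$

$$B^2x_m^2+b_az_m\ge\tfrac14\qquad\text{if } a\in\mathcal A\setminus G_m.\tag{7}$$

*Then this law realizes $(G_m)$ with returns that are fixed rational affine functions of $(x_0^2,z_0)$.*

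PROOF. Put $K=B^2$ and $\kappa=d+2$, so that $K\ge4\kappa$. Let $\xi_1,\dots,\xi_d$ be the unit row vectors and let $\xi_{d+1}=-(\xi_1+\dots+\xi_d)$. For a working state $i$ and $a\in\mathcal A$, set $\eta=B^{-2}(Mb_a+\xi_iT_a)$ and

$$p(d+1:i,a)=\frac{1-\eta_1-\dots-\eta_d}{d+1},\qquad p(j:i,a)=p(d+1:i,a)+\eta_j\quad(j\le d).$$

These numbers sum to one. They are nonnegative because $\|\eta\|\le(M+d)R/B\le1/(2d+1)$. Also $\sum_jp(j:i,a)\xi_j=\eta$.

For working $i$ define $c_m(i)=Mx_m^2+\xi_iz_m$. Define $c_m(\alpha)$ and $c_m(\omega)$ by (i), and the returns by (ii). Since $Mx_m^2\le1$, we have $|c_m(i)|\le\kappa-1$. Finally,

$$\rho_m(i,a)=M(B^2x_m^2+b_az_m-x_{m+1}^2)+\xi_i(T_az_m-z_{m+1}).$$

This vanishes for $a\in G_m$, by (6). For other $a\in\mathcal A$ it is at least $M/4-1-d(R+1)=1$, by (7). □

We turn to the choice of the sets $G_m$. A *parent function* assigns to each integer $k\ge1$ an integer $f(k)$ with $0\le f(k)<k$. A *path* is a finite, possibly empty, set $\{k_1>\dots>k_r\}$ of positive integers with $k_{j+1}=f(k_j)$ for $j<r$. A *branch* is an infinite sequence $k_1<k_2<\cdots$ of positive integers with $f(k_{j+1})=k_j$ for all $j$.

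Four registers $(s,h,\ell,\iota)$ start at $(1,0,0,1)$ and are acted on by six *commands*. Every command sets $\iota$ to $0$. The other effects are as follows, and registers not mentioned are unchanged.

| command | effect |
|---|---|
| double | $h\mapsto2h$ |
| halve | $h\mapsto h/2$ |
| open | $(s,h,\ell)\mapsto(s/2,\ h+s/2,\ 1-s-h)$ |
| close | $(s,h)\mapsto(2s,\ h-s)$ |
| idle, mark | none |

Consider a finite set of *instructions*, each labelled with a command. A sequence $u_0u_1\cdots$ of instructions *codes* $f$ if it has initial segments $W_0,W_1,\dots$ such that

$$W_k=W_{k-1}\,U_k\,W_{f(k)}\,U_k'\qquad(k\ge1),\tag{8}$$

and the following conditions hold.

- The first instruction of $W_0$ is a mark, and the others are idle.
- Idle instructions aside, $U_k$ consists of a double, an open and $f(k)$ halves, in that order.
- Idle instructions aside, $U_k'$ consists of one close.
- The lengths satisfy $|U_k|\ge2|W_{k-1}|$.

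Put $L_k=|W_{k-1}U_k|$ and $L(F)=\sum_{k\in F}L_k$. Since $L_k\ge3|W_{k-1}|$ and $|W_k|>L_k$,

$$L_1\ge3,\qquad L_k>2(L_1+\dots+L_{k-1}).\tag{9}$$

The set $\mathcal A$ has two decisions, *claim* and *pass*, for each instruction labelled mark, and one decision for every other instruction. The *penalty* of a claim is $\ell$, that of a pass is $\iota$, and that of any other decision is $0$. Let $G_m$ consist of the decisions belonging to $u_m$ whose penalty is zero after the commands of $u_0,\dots,u_{m-1}$ have been executed. Thus $G_0$ contains only the claim, and the pass belongs to $G_m$ at every later mark.

**LEMMA 3.** *Suppose $u_0u_1\cdots$ codes $f$. Then the registers stay in $[0,1]$. At each mark, $\ell=0$ or $\ell\ge\frac14$. Moreover,*

$$S=\{L(F):F\text{ is a nonempty path}\}.$$

PROOF. We first show by induction that $W_k$ takes $(s,h)$ to $(s,2^kh)$, and that it keeps the registers in $[0,1]$ if they start there with $s+2^kh\le1$. This is clear for $k=0$. For $k\ge1$, the word $W_{k-1}$ and the double produce $(s,2^kh)$. The open writes $\ell=1-s-2^kh$, and after the halves the pair is

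$$\bigl(s/2,\ 2^{-f(k)}(2^kh+s/2)\bigr).$$

If $s+2^kh\le1$, this pair satisfies the corresponding inequality for $W_{f(k)}$. That word produces $(s/2,\,2^kh+s/2)$, and the close produces $(s,2^kh)$. All intermediate values lie in $[0,1]$ under the stated assumption, so the induction is complete.

By (8) and induction, the marks occur exactly at the positions $L(F)$, where $F=\{k_1>\dots>k_r\}$ is a possibly empty set of positive integers with $k_{j+1}\le f(k_j)$ for $j<r$. All of them carry the instruction $u_0$. The word preceding position $L(F)$ is

$$W_{k_1-1}U_{k_1}\,W_{k_2-1}U_{k_2}\cdots W_{k_r-1}U_{k_r}.$$

Let $r\ge1$, and let $h_j$ be the value of $h$ just before the open in the displayed $U_{k_j}$. At that moment $s=2^{1-j}$, so this open writes $\ell_j=1-2^{1-j}-h_j$. The value of $\ell$ at the mark is $\ell_r$. Put $\theta_j=2^{k_{j+1}-f(k_j)}$, which is either $1$ or at most $\frac12$. Then $h_1=\ell_1=0$, and

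$$h_{j+1}=\theta_j(h_j+2^{-j}),\qquad \ell_{j+1}-\ell_j=(1-\theta_j)(h_j+2^{-j})\ge0.$$

If $F$ is a path, every $\theta_j$ is $1$ and $\ell_r=0$. Otherwise take the first $j$ with $\theta_j\le\frac12$. Then $\ell_j=0$, so $h_j+2^{-j}=1-2^{-j}\ge\frac12$, and $\ell_r\ge\ell_{j+1}\ge\frac14$. Hence the claim belongs to $G_{L(F)}$ exactly when $F$ is a path. □

**LEMMA 4.** *Suppose a model realizes the sets $G_m$ of a sequence that codes $f$. If $f$ has no branch, then $\lambda^\infty$ is eventually dominant. If $f$ has a branch, then no policy is eventually dominant.*

PROOF. Suppose first that $\lambda^\infty$ is not eventually dominant. Then there are $\Delta$ and $i$ with $V(n,\Delta)_i>V(n,\lambda^\infty)_i$ at infinitely many horizons $2\le n_0<n_1<\cdots$. State $i$ must be working, and $\Delta$ cannot stop there at epoch $1$. By Lemmas 1(b) and 3, for $j\ge1$ there are nonempty paths $F_j$ and $F_j'$ with

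$$n_j-n_0=L(F_j),\qquad n_{j+1}-n_j=L(F_j').$$

Thus $L(F_j)+L(F_j')=L(F_{j+1})$. By (9), a finite sum $\sum\varepsilon_kL_k$ with integers $|\varepsilon_k|\le2$ vanishes only if every $\varepsilon_k$ does. Hence $F_{j+1}$ is the disjoint union of $F_j$ and $F_j'$, and the paths $F_j$ increase strictly. Any two consecutive members of their union are consecutive in some $F_j$. The union, listed in increasing order, is therefore a branch.

Now suppose $k_1<k_2<\cdots$ is a branch. Define words

$$J_0=u_0,\qquad J_j=W_{k_j-1}U_{k_j}J_{j-1},$$

of lengths $n_j=1+L_{k_1}+\dots+L_{k_j}$. By (8) and induction, $J_j$ is an initial segment of $W_{k_j}$ for $j\ge1$, so $J_j=u_0\cdots u_{n_j-1}$. Also $J_{j-1}$ is a final segment of $J_j$. For fixed $t\ge1$, the instruction $u_{n_j-t}$ is therefore the same for all $j$ with $n_j\ge t$. Let $a_t$ be the decision belonging to this instruction. If the instruction is a mark, choose the claim when $t\in\{n_0,n_1,\dots\}$ and the pass otherwise.

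Then $a_t\in G_{n_j-t}$ whenever $t\le n_j$. Only marks need checking. If $t=n_e$, then $n_j-t=L(\{k_{e+1},\dots,k_j\})$ and this set is a path, so the claim is allowed. Otherwise $n_j-t\ge1$, so the pass is allowed. By Lemma 1(a), the policy using $a_t$ in all working states at epoch $t$ beats $\lambda^\infty$ strictly, from every working state, at every horizon $n_j$.

Suppose $\Pi$ were eventually dominant, and fix a working state $i$. Comparison with the policy just constructed shows that $\Pi$ does not stop in $i$ at epoch $1$. Comparison with $\lambda^\infty$ at two large consecutive horizons then gives $1\in S$, by Lemma 1(b). This contradicts (9) and Lemma 3. □

We need two classical facts about trees of finite sequences of natural numbers. A tree is *well-founded* if it has no infinite branch. First, the well-founded trees form a complete coanalytic set [8, Sections 27 and 32]. Second, for every $\Pi^1_1$ set there is a uniformly computable sequence of trees $\mathcal T_j$ such that $j$ belongs to the set exactly when $\mathcal T_j$ is well-founded [13, Chapter 16].

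To pass from trees to parent functions, list the finite sequences computably and without repetition as $\tau_0=\emptyset,\tau_1,\dots$, each after its proper initial segments. Given a tree $\mathcal T$, put $f(k)=0$ if $\tau_k\notin\mathcal T$. Otherwise let $f(k)$ be the index of $\tau_k$ with its last term deleted. Then $f$ has a branch exactly when $\mathcal T$ has an infinite branch, and $f$ depends continuously and computably on $\mathcal T$.

PROOF OF THEOREM 1. Take the six commands themselves as instructions, and identify them with the digits $0,\dots,5$. Then $\mathcal A$ has seven members. Given $f$, let $W_0$ be a single mark and $U_k'$ a single close. Let $U_k$ be a double, an open, $f(k)$ halves and $2|W_{k-1}|$ idles. Equation (8) defines a sequence $u_0u_1\cdots$ that codes $f$.

Apply Lemma 2 with $d=6$, $R=10$ and $B=10^5$. Put

$$x_m=\sum_{j\ge0}u_{m+j}B^{-j-1},$$

so that $0\le x_m\le10/B$ and $x_{m+1}=Bx_m-u_m$. Let $z_m=(1,x_m,s,h,\ell,\iota)$, with the registers taken just before $u_m$ is executed.

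For a decision $a$ belonging to the digit $u$, let $T_a$ keep the first coordinate, replace the second coordinate $x$ by $Bx-u$, and apply command $u$ to the registers. Let

$$b_az=-2uBx+u^2+(\text{penalty of } a).$$

Constants are read as multiples of the first coordinate, so these maps are linear. They do not depend on $f$, their entries are at most $10B$ in absolute value, and $\|T_az_m\|\le10$. Moreover,

$$B^2x_m^2+b_az_m=(x_{m+1}+u_m-u)^2+(\text{penalty of } a).$$

If $a\in G_m$, then (6) holds. Penalties are nonnegative, and if $u\ne u_m$ the square is at least $\frac14$. If $u=u_m$ but $a\notin G_m$, the penalty is at least $\frac14$ by Lemma 3. Thus (7) holds.

Lemma 2 gives a single transition law with $7+2$ states and at most eight decisions per state. Writing $x=x_0$, we have $z_0=(1,x,1,0,0,1)$. The returns therefore have the form $r_0+xr_1+x^2r_2$, with fixed rational $r_0,r_1,r_2$.

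The word $W_k$ depends only on $f(1),\dots,f(k)$, so the map $\mathcal T\mapsto f\mapsto x$ is continuous. By Lemma 4, the preimage of either set in (4) is the set of well-founded trees. Both sets are coanalytic by Theorem 3(a), so both are complete. □

Two features of this construction deserve mention. By (5), at each parameter value used above, $\lambda^\infty$ is within $2\kappa K^{-n}$ of the best possible $n$-epoch return. It is therefore catching-up optimal and Veinott-optimal, whether or not the tree has a branch.

Also, Lemma 1(b) holds for randomized history-dependent policies that continue at epoch $1$ with positive probability. Indeed, (5) holds for them, and conditioning on continuation at epoch $1$ multiplies $V(n,\Delta)_i-V(n,\lambda^\infty)_i$ by a positive constant. So Lemma 4 remains true for that larger class of policies, and the sets (4) remain non-analytic.

**3. The proof of Theorem 2.** The digits of a rational $x$ cannot list the words $W_k$. They will instead hold a program for a machine that generates these words. The difficulty is that (8) requires the machine to repeat an earlier part of its run exactly, and then to recover the index $k$, which it may not consult during the repetition. It does so by scheduling a message that arrives just as the repetition ends.

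A *machine* has finitely many control states and an alphabet $\{0,1,\dots,\Gamma\}$, in which $0$ is the blank. It holds a *line*, which is an infinite sequence of letters with only finitely many nonblank, and a *stack*, which is a finite word. At each step it removes the first letter $\gamma$ of the line. If the control state is $q$, the *instruction* $(q,\gamma)$ determines a command label, the next control state, and one of four operations:

- *keep* the stack;
- *push* a specified letter onto the front of the stack;
- *erase* the stack;
- *release* the stack, that is, add its $j$th letter to the $j$th letter of the remaining line for each $j$, and then erase it.

A run is *legal* if no release adds two nonblank letters. We make two observations about such machines.

First, they can simulate Turing machines. Suppose the line is blank and the stack holds a word of nonblank letters. The machine can release the word and read it letter by letter, pushing a rewritten letter, or none, for each. The first blank signals the end, and letters can be added at either end. After this *sweep* the line is blank and the stack holds the rewritten word in reverse order. Successive sweeps thus traverse a tape in alternating directions, and two of them suffice for one step of a Turing machine whose head position is recorded on the tape. A sweep can also issue one command for each occurrence of a given letter. A final sweep can push blanks in place of a placeholder letter, so any computed word can be left on the stack.

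Second, suppose a legal run of $\nu$ steps ends with a blank line. Nonblank letters leave the line only by being read, so none was ever in a place due to be read after step $\nu$. We may therefore write any word on the initial line from place $\nu+1$ onward. The first $\nu$ steps remain legal, with the same instructions and stacks, and they end with that word at the head of the line.

**LEMMA 5.** *There is a machine with the following property. From a program for a parent function $f$ one can compute an initial line such that the run from that line, with an empty stack and a fixed initial control state, is legal and has an instruction sequence that codes $f$.*

PROOF. Let $\langle\Phi,k\rangle$ be a standard encoding, in nonblank letters, of a Turing machine program $\Phi$ and an integer $k\ge0$. The machine has control states *start*, *copy* and *probe*, and further states for a subroutine. It begins in *start*, with the line holding the letter $1$ followed by $\langle\Phi,0\rangle$. *Checkpoint $k$* is the configuration with control state *probe*, a blank line, and the reverse of $\langle\Phi,k\rangle$ on the stack.

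The rules are as follows. Labels not specified are idle.

1. In *start*, issue a mark, keep the stack, and go to *copy*.
2. In *copy*, push each nonblank letter read. On a blank, keep the stack and go to *probe*.
3. In *probe*, on a nonblank letter, issue a close, erase the stack, and go to *copy*.
4. In *probe*, on a blank, enter the subroutine.

When entered from checkpoint $k-1$, the subroutine runs $\Phi$ on the input $(\Phi,k)$, taking at least one step for each step of $\Phi$. Let the output be $(e,\nu)$. The subroutine issues a double, an open and $e$ halves. It then forms on the stack the word $1\langle\Phi,0\rangle$, padded with blanks to length $\nu$ and followed by $1\langle\Phi,k\rangle$. In its last step it releases this word onto the blank line and goes to *start*. By the first observation, one finite machine does this for every $\Phi$ that supplies suitable outputs. Fix that machine.

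Given $f$, let $\Phi$ be the following program. On input $(\Psi,k)$, it simulates the fixed machine from the line $1\langle\Psi,0\rangle$ until checkpoints $0,\dots,k-1$ for $\Psi$ have all been reached. Let $\nu_0,\dots,\nu_{k-1}$ be the numbers of steps to their first occurrences. The program then waits $2\nu_{k-1}$ steps and outputs $(f(k),\nu_{f(k)})$. The text of $\Phi$ is computable from a program for $f$.

Start the machine on $1\langle\Phi,0\rangle$. We show by induction that it legally reaches checkpoint $k$, and that at all earlier visits to *probe* the stack holds an index less than $k$. Let $W_k$ be the word of instructions executed before this first arrival at checkpoint $k$. Rules 1 and 2 settle the case $k=0$. They show that $W_0$ is a mark followed by idles, and that it is longer than $1\langle\Phi,0\rangle$.

Let $k\ge1$. By the induction hypothesis, $\Phi$ halts on $(\Phi,k)$ with $e=f(k)$ and $\nu=|W_{f(k)}|\ge|W_0|$, so the padding is possible. Let $U_k$ be the word of instructions from checkpoint $k-1$ through the end of the subroutine. It has the labels required in (8), and $|U_k|\ge2|W_{k-1}|$.

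The machine is now in its initial configuration, except that $1\langle\Phi,k\rangle$ stands on the line from place $\nu+1$ onward. By the second observation, the next $\nu$ instructions are exactly $W_{f(k)}$. They end in *probe*, with $1\langle\Phi,k\rangle$ at the head of the line. Every visit to *probe* during this repetition has an index at most $f(k)<k$ on the stack. Rules 3 and 2 now lead to checkpoint $k$, through a word $U_k'$ consisting of a close followed by idles. This completes the induction and establishes (8). □

PROOF OF THEOREM 2. Use the instructions of the machine in Lemma 5 to define $\mathcal A$. For an integer base $B$, represent a line $X_1X_2\cdots$ and a stack $Y_1Y_2\cdots$ by

$$x=\sum_jX_jB^{-j},\qquad y=\sum_jY_jB^{-j}.$$

Let $z$ list the numbers $1,x,y,xy,y^2$, the indicators of the control states, and the four registers. Let $d$ be its dimension, put $R=(\Gamma+2)^2$, and fix $B$ as large as Lemma 2 requires. Write $x_m,y_m,z_m$ for the values after $m$ steps. Every line or stack has value in $[0,R/B]\subseteq[0,\frac14]$.

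Let $a$ belong to the instruction $(q,\gamma)$. Put

$$\tilde x=Bx-\gamma+\varepsilon y,$$

where $\varepsilon=1$ for a release and $\varepsilon=0$ otherwise. Put $\tilde y=y$ for a keep, $\tilde y=(y+c)/B$ for a push of $c$, and $\tilde y=0$ for an erase or a release. When the instruction is legally executed, $\tilde x$ and $\tilde y$ are the new values of $x$ and $y$.

Because $\tilde y=0$ whenever $\varepsilon=1$, each of

$$\tilde x,\qquad\tilde y,\qquad\tilde x\tilde y,\qquad\tilde y^2,\qquad\tilde x^2-B^2x^2$$

is a linear combination of $1,x,y,xy,y^2$. Let $T_a$ replace these five coordinates by $1,\tilde x,\tilde y,\tilde x\tilde y,\tilde y^2$, set the indicators to those of the instruction's next control state, and apply its command to the registers. Let

$$b_az=(\tilde x^2-B^2x^2)+(1-\text{indicator of } q)+(\text{penalty of } a).$$

All entries are at most $RB$ in absolute value. Since $0\le Bx_m\le2\Gamma$, we also have $\|T_az_m\|\le R$.

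Now $B^2x_m^2+b_az_m$ is the sum of $\tilde x^2$ and two nonnegative terms. If $a\in G_m$, those two terms vanish and (6) holds. Otherwise one of three things happens.

- The letter $\gamma$ is not the first letter of the line. Then $\tilde x$ is within $2R/B\le\frac12$ of a nonzero integer, so $\tilde x^2\ge\frac14$.
- The control state is not $q$. Then the second term is $1$.
- The instruction is the one being executed, but the penalty is nonzero. It is then at least $\frac14$, by Lemma 3.

Thus (7) holds. Lemma 2 yields one rational transition law, independent of $f$. Initially $y_0=0$, and the control state and registers are fixed. So the returns are $r_0+xr_1+x^2r_2$ with fixed rational coefficients, where $x=x_0$ is a rational number computable from a program for $f$.

Given a $\Pi^1_1$ set, pass from $j$ to the tree $\mathcal T_j$, then to its parent function, and then to $x$. By Lemmas 4 and 5, this is a computable reduction to the rational members of either set in (4). Theorem 3(a) supplies membership in $\Pi^1_1$. □

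**4. The proof of Theorem 3.** The statement that an eventually dominant policy exists has two quantifiers over policies. For part (a) we remove the first of them.

PROOF OF (a). The space $Z^\infty$ is compact and metrizable. For $\Pi=\lambda^\infty$, condition (1) is Borel jointly in $\Delta$ and the data, and it is arithmetical in $\Delta$ when the data are rational. Quantifying over $\Delta$ proves the assertions about $\lambda^\infty$.

Write $H(\delta,v)=r(\delta)+P(\delta)v$, and suppose $\Pi=(\pi^1,\pi^2,\dots)$ is eventually dominant. Compare it with $\Pi'=(\pi^2,\pi^3,\dots)$ and $\Pi''=(\pi^1,\pi^1,\pi^2,\dots)$. For all large $n$,

$$V(n+1,\Pi)=H(\pi^1,V(n,\Pi'))\le H(\pi^1,V(n,\Pi))=V(n+1,\Pi'')\le V(n+1,\Pi).$$

Hence $V(n+1,\Pi)=H(\pi^1,V(n,\Pi))$ for all $n$ from some $m\ge1$ onward.

For a finite string $\sigma=(\pi^1,\dots,\pi^m)$, define $v_m^\sigma=V(m,\sigma)$ and $v^\sigma_{n+1}=H(\pi^1,v_n^\sigma)$ for $n\ge m$. An eventually dominant policy exists if and only if some $\sigma$ has both of the following properties.

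- For every $n\ge m$, there is an extension $\sigma'$ of $\sigma$ of length $n$ with $V(l,\sigma')=v^\sigma_l$ for $m\le l\le n$.
- For every $\Delta$, one has $v_n^\sigma\ge V(n,\Delta)$ for all large $n$.

Necessity has just been shown. Conversely, the first property and König's lemma give a policy $\Pi$ with $V(n,\Pi)=v_n^\sigma$ for all $n\ge m$, and the second makes it eventually dominant.

The first property is Borel in the data and the second is coanalytic. For rational data they are, respectively, arithmetical and $\Pi^1_1$, uniformly in $\sigma$. Coanalytic sets are closed under countable unions, and $\Pi^1_1$ relations under quantification over integers. This proves (a). □

For part (b) we use the truncation argument of [6], followed by a compactness argument.

PROOF OF (b). A catching-up optimal policy is Veinott-optimal. We may therefore restrict attention to data for which $\lambda^\infty$ has gain $g^*$ and bias $w^*$. This is a Borel set, since gains and biases are Borel functions of the data.

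Call decision $a$ in state $j$ *gain-conserving* if $\sum_lp(l:j,a)g_l^*=g_j^*$, and put

$$\beta(j,a)=g_j^*+w_j^*-r(j,a)-\sum_lp(l:j,a)w_l^*.$$

Lemma 1 of [6] gives three facts: $P(\delta)g^*\le g^*$ for every $\delta$; the vectors $V(n,\Delta)-ng^*$ are bounded above uniformly in $n$ and $\Delta$; and $\beta\ge0$ on gain-conserving decisions. Let $E$ be the set of rules that use only gain-conserving decisions with $\beta=0$. It contains $\lambda$.

Fix a state $i$, and put $D_n(\Delta)=V(n,\Delta)_i-V(n,\lambda^\infty)_i$. If $\Delta$, started in $i$, almost surely uses only gain-conserving decisions, then telescoping gives

$$D_n(\Delta)=(P(\lambda)^nw^*)_i-(P_\Delta^nw^*)_i-\sum_{t=1}^n\mathbb E\beta(i_t,a_t).\tag{10}$$

We claim that $\limsup_nD_n(\Delta)>0$ for some $\Delta$ if and only if the following holds.

$(*)$ There are a rational $\varepsilon>0$ and a string $\sigma$ of some length $m$, with $(P_\sigma^mg^*)_i=g_i^*$, such that for every $k$, some finite extension of $\sigma$ by rules in $E$ has $D_n\ge\varepsilon$ for at least $k$ values of $n>m$.

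Condition $(*)$ quantifies only over countable sets, so it is Borel, and the claim implies (b).

Suppose $\limsup_nD_n(\Delta)>0$. If $(P_\Delta^mg^*)_i<g_i^*$ for some $m$, the uniform upper bound would force $D_n(\Delta)\to-\infty$. So $\Delta$ almost surely uses only gain-conserving decisions, and (10) shows that $\sum_t\mathbb E\beta(i_t,a_t)<\infty$. The positive values of $\beta$ are bounded away from zero. Hence the probability $\eta_m$ that $\Delta$ uses a decision with $\beta>0$ after epoch $m$ tends to zero.

After epoch $m$, replace every decision not allowed in $E$ by that of $\lambda$. The two processes can be coupled to agree outside an event of probability $\eta_m$. By (10), the replacement lowers no $D_n$ by more than $2\|w^*\|\eta_m$. Taking $m$ large gives $(*)$.

Conversely, assume $(*)$. Let $\zeta_n$ be the row vector formed by joining the $i$th rows of $P_\Delta^n$ and $P(\lambda)^n$. For extensions $\Delta$ of $\sigma$ by rules in $E$, and for $n\ge m$, equation (10) reads $D_n(\Delta)=\phi(\zeta_n)$, with $\phi$ a fixed affine function. Using $\delta\in E$ multiplies $\zeta_n$ by the stochastic matrix $\operatorname{diag}(P(\delta),P(\lambda))$. Let $\mathcal S$ be the set of nonempty products of these matrices.

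By $(*)$ and a diagonal argument, there are $A_1,A_2,\dots$ in the compact closure of $\mathcal S$ with

$$\phi(\zeta_mA_1\cdots A_j)\ge\varepsilon\quad\text{for every } j.$$

Given $\eta>0$, choose $A_j'\in\mathcal S$ within $\eta2^{-j}$ of $A_j$ in the maximum absolute row-sum norm. Stochastic matrices have norm one, so $A_1'\cdots A_j'$ is within $\eta$ of $A_1\cdots A_j$ for every $j$. Follow $\sigma$ by strings of rules that produce $A_1',A_2',\dots$. For small $\eta$, the resulting policy has $D_n\ge\varepsilon/2$ infinitely often. This proves the claim. □

The last step shows where (1) and (2) part. A fixed margin $\varepsilon$ survives small perturbations, so arbitrarily long finite runs of wins can be joined into an infinite one. Under (1) the margins may shrink like $K^{-n}$, and whether the finite runs can be joined is as hard as whether a tree has an infinite branch.
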